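# SUMMABLE ERRORS IN THE NORMAL APPROXIMATION OF OPTIMAL SOLUTIONS OF LIPSCHITZ STOCHASTIC PROGRAMS, FOR ALMOST EVERY TILT

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper treats stochastic programs with a compact feasible set in $R^n$ and a uniformly Lipschitz criterion, to which a linear term (a tilt) is added. Let $d_\nu$ be the bounded Lipschitz distance from the law of the normalized solution, based on $\nu$ independent observations, to the family of centered Gaussian laws. For almost every tilt, $\sum d_\nu^p/\nu$ converges when $p>\max\{2,n\}$. For convex problems it converges with $p=2$ in every dimension. Neither threshold can be lowered. The endpoint $p=\max\{2,n\}$ is left open for nonconvex problems.

## INTRODUCTION

Dupačová and Wets (1987) obtain asymptotic normality from two kinds of hypotheses. Their Assumption 4.4 asks for a closed feasible set and a Lipschitz criterion. Their Assumption 4.7 adds a nonsingular Hessian, stable normal vectors, and a reciprocity between the true subgradient at the sample solution and the sample subgradient at the true solution.

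Suppose that only hypotheses of the first kind are kept. *At how many sample sizes can the normal approximation be wrong by more than $\varepsilon$?* Counted on a logarithmic scale and for most tilts, the number has a bound that does not depend on the problem. We determine the critical exponent of $1/\varepsilon$ in this bound.

## 1 ASYMPTOTICS, SERIES OF ERRORS

Limit laws for constrained or nonsmooth problems are given by Huber (1967), King and Rockafellar (1993), Geyer (1994) and Brunel (2025). Davis, Drusvyatskiy and Jiang (2024) obtain normality in the presence of an active manifold, which semialgebraic problems have for almost every tilt (Drusvyatskiy, Ioffe and Lewis (2016)). Error bounds such as those of Bentkus, Bloznelis and Götze (1997) and Shao and Zhang (2022) depend on smoothness constants. For merely Lipschitz criteria even the law of large numbers for subdifferentials can fail (Tian and Royset (2025)). Areces, Duchi and Sommers (2026) use random tilts to get distribution-free bounds, but for the stationarity residual of convex problems rather than for the law of the solution.

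Our results differ from these in three respects: (i) no structure is imposed on the compact feasible set or on the Lipschitz criterion, (ii) the normal approximation comes with an error bound that is uniform over all such problems, and (iii) the critical exponent is identified. As in Dupačová and Wets (1987), the approximating measures in the main theorem need not be empirical.

Measuring the error by a series, with a variance that may depend on $\nu$, goes back to Friedman, Katz and Koopmans (1966) for sums of independent variables. That a Lipschitz function is nearly affine at most scales is the content of the theorem of Dorronsoro (1985). We need an affine invariant form of this principle, because the solution may respond to the tilt very unequally in different directions.

Let $(\Xi,\mathcal A,P)$ be a probability space, $B$ the closed unit ball of $R^n$, and $\|\cdot\|$ the norm of $L^2(P)$, also for vector-valued functions.

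**ASSUMPTION 1.1** *The criterion is $f(x,\xi)=f_0(x,\xi)+\Psi_S(x)$, where $\Psi_S$ is the indicator function of a nonempty closed set $S\subset B$. The function $f_0$ is measurable in $\xi$, $f_0(0,\xi)=0$, and*
$$|f_0(x,\xi)-f_0(y,\xi)|\le |x-y|\qquad\text{for all }x,y\in R^n,\ \xi\in\Xi .$$

Any compact $S$ and any Lipschitz constant independent of $\xi$ reduce to this case by scaling.

Let $P^\nu$ be random probability measures on $\Xi$, defined on a space with probability $\mu$. We write $E$, $E^\nu$, $E_\mu$ for integration with respect to $P$, $P^\nu$, $\mu$. Throughout,
$$r=\nu^{-1/2},\qquad G^\nu h=(E^\nu h-Eh)/r .$$

**ASSUMPTION 1.2** Statistical Information. *There is $K$ such that, for all $\nu$, all $t>0$ and all bounded measurable $h$,*
$$\mu\{|G^\nu h|>Kt(\|h\|+r\sup|h|)\}\le 2e^{-t}.$$

By Bernstein's inequality this holds for empirical measures. It also holds for independent observations whose laws average to $P$, as in stratified sampling.

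Let $x^*(v)$ and $x^\nu(v)$ be (jointly) measurable selections of the global minimizers of $Ef(x)-v\cdot x$ and $E^\nu f(x)-v\cdot x$. We review some facts about the conjugate function and the optimality gap,
$$V(v)=\max_x\{v\cdot x-Ef(x)\},\qquad \Gamma_v(x)=Ef(x)-v\cdot x+V(v).$$
The function $V$ is convex and 1-Lipschitz, and $x^*(v)\in\partial V(v)$, so $x^*=\nabla V$ almost everywhere. For all $v'$,
$$\Gamma_v(x)\ge (v'-v)\cdot x-V(v')+V(v). \tag{1.1}$$

The Laplacian of a finite convex function $U$ is a nonnegative measure that dominates its Hessian, and
$$\operatorname{diam}\partial U(B(w,s))\le C_n s^{1-n}\,\Delta U(B(w,3s)). \tag{1.2}$$
Indeed, the gradient of a convex function on a ball of radius $s$ is at most $C_n/s$ times its mean absolute value on the doubled ball (Evans and Gariepy (1992), Section 6.3). For smooth $U$, subtract an affine function and use Poincaré's inequality twice. The general case follows by mollification.

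Define
$$\mathcal T_M=\{v\in B:\ \Delta V(B(v,s))\le Ms^n\text{ for all }s>0\}.$$
Since $|\nabla V|\le1$, we always have $\Delta V(B(v,s))\le C_ns^{n-1}$. The Hardy–Littlewood maximal inequality therefore gives
$$\operatorname{vol}(B\setminus\mathcal T_M)\le C_n/M. \tag{1.3}$$

From now on $C$ denotes constants that depend only on $n$, $K$, $M$ and the exponents in use. For $v\in\mathcal T_M$,
$$|x-x^*(v)|\le C|v'-v|\ \text{ if }x\in\partial V(v'),\qquad |x-x^*(v)|^2\le C\,\Gamma_v(x)\ \text{ for all }x. \tag{1.4}$$
The first inequality comes from (1.2). It gives a quadratic majorant of $V$ at $v$, and (1.1) then gives the second.

The error of the best linear approximation of the solution is
$$R_\nu(v)=\inf_b\ E_\mu\min\{1,\ |\sqrt\nu\,(x^\nu(v)-x^*(v))+G^\nu b|\},$$
where $b:\Xi\to R^n$ is measurable and $\sup|b|\le\log\nu$.

No single sample size is good for all problems. If $S$ is a lattice of mesh $h$ and we estimate a mean by least squares, the solution is a rounded sample mean, and at $\nu\approx h^{-2}$ it is far from normal. The theorem says that one problem cannot behave like this at many scales.

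**THEOREM 1.3** *Under Assumptions 1.1 and 1.2, for all $p>\max\{2,n\}$ and $M>0$,*
$$\int_{\mathcal T_M}\ \sum_{\nu\ge1}\frac{R_\nu(v)^p}{\nu}\,dv\le C(n,p,K,M).$$
*In particular the series converges for almost every $v\in R^n$.*

**PROOF** The last assertion follows from the first and (1.3), applied to $f_0/N$ for $N=1,2,\dots$. The lemmas used below are proved in the Appendix.

*Step 1: the linear term.* Let $\gamma_s$ be the density of $N(0,s^2I)$, and put
$$V_s=V*\gamma_s,\quad A_s=\nabla^2V_s,\quad \Phi_s(\cdot,\xi)=f_0(x^*(\cdot),\xi)*\gamma_s,\quad b_s=\nabla_v\Phi_s .$$
Fix $\max\{2,n\}<q<q'<p$. Take integers $j\ge j_0$, where $j_0$ is a large constant, and $k\ge6j$. Let $4^k\le\nu<4^{k+1}$ and set
$$\delta=2^{-j},\qquad \rho=\delta^{-5}2^{-k},\qquad \tau=\delta^22^{-k}.$$
For a center $c\in2B$ put
$$H=A_\rho(c)+\delta^2I,\qquad b=b_\rho(c,\cdot),\qquad g=H^{-1}b,\qquad e(x)=f_0(x,\cdot)-g\cdot x .$$
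The function $g$ will play the role of a subgradient of $f_0$.

At a variable point $v'$ write $H'=A_\tau(v')+\delta^2I$, $b'=b_\tau(v',\cdot)$ and $X=H^{-1/2}H'H^{-1/2}-I$. The discrepancy between the scales $\tau$ and $\rho$ is
$$D(v')=\operatorname{tr}X-\log\det(I+X)+\|H'^{-1/2}(b'-H'g)\|^2\ \ge0. \tag{1.5}$$
Let $m(v_0)$ be the supremum of the averages of $D1_{B(c,2\rho)}$ over the ellipsoids $\{v':|H^{1/2}(v'-v_0)|\le t\}$, $t>0$. Put $\omega=\min\{1,m\}^{1/q}$. The weak type maximal inequality is invariant under linear changes of variables. Since $q'>q$, it gives
$$\int_{R^n}\omega^{q'}\le C\int_{B(c,2\rho)}D. \tag{1.6}$$

We shall prove that, for $v\in\mathcal T_M\cap B(c,\rho)$,
$$R_\nu(v)\le C_1j\,\big(\sqrt\delta+E_\mu\,\omega(v_0)\big),\qquad\text{where } v_0=v-rG^\nu g. \tag{1.7}$$

*Step 2: first estimates.* Fix such a $v$. The definition of $\mathcal T_M$ gives $\operatorname{tr}H\le C$. By (A.3), $|b|$ and $|H^{-1/2}b|=|H^{1/2}g|$ are at most $C$, and $|g|\le C/\delta$. In particular $b$ is admissible in the definition of $R_\nu$.

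Put $x_0=x^*(v_0)$ and $x_1=\nabla V_\tau(v_0)$. Outside an event of probability $C\delta$, the conclusions of Lemma A.1 hold with $\varepsilon=\delta^2$, and
$$|H^{1/2}(v-v_0)|\le Cjr,\qquad |v-v_0|\le Cjr/\delta .$$
We work outside that event. By (1.4) and (A.1), the points $x^\nu=x^\nu(v)$, $x_0$ and $x_1$ are within $Cjr/\delta$ of $x^*(v)$.

The point $x^\nu$ minimizes $\Gamma_{v_0}(x)+rG^\nu e(x)$. Comparing with $x_0$ and using (A.2),
$$\Gamma_{v_0}(x^\nu)\le Cjr\,\big(\|e(x^\nu)-e(x_0)\|+\delta^2r\big). \tag{1.8}$$
Also, by (1.4),
$$V_\tau(v_0)-V(v_0)=\int[V(v_0+z)-V(v_0)-x^*(v)\cdot z]\gamma_\tau(z)\,dz\le C\tau(|v-v_0|+\tau)\le Cj\delta r^2. \tag{1.9}$$

*Step 3: change of coordinates.* Write $v'=v_0+H^{-1/2}w$ and define
$$U(w)=V_\tau(v')-V_\tau(v_0)-x_1\cdot(v'-v_0)+\tfrac12\delta^2|v'-v_0|^2,$$
$$x(w)=x_1+H^{1/2}\nabla U(w)=\nabla V_\tau(v')+\delta^2(v'-v_0),$$
$$\psi(w)=\Phi_\tau(v',\cdot)-g\cdot x(w),\qquad \tilde e(y)=e(x_1+H^{1/2}y).$$
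The map $\tilde e$ is $C$-Lipschitz into $L^2(P)$. We have $\nabla^2U=I+X$ and $\nabla\psi=H^{-1/2}(b'-H'g)$.

Since $t-\log(1+t)\ge\frac14\min\{|t|,t^2\}$ for $t>-1$, we get $|X|\le C(D+\sqrt D)$. Next,
$$\|\nabla\psi\|\le|I+X|^{1/2}\sqrt D\le C(D+\sqrt D).$$
Finally, (A.3) and $\operatorname{tr}H'\le C\operatorname{tr}(I+X)$ give
$$\|\tilde e(\nabla U(w))-\psi(w)\|\le C\tau(1+D)+\delta|w|.$$

Let $t_0=r/\delta^3$. The ball $|w|\le4t_0$ corresponds to a subset of $B(c,2\rho)$. Write $\omega=\omega(v_0)$. We may suppose that $\omega$ is smaller than any chosen constant, since otherwise the truncated error in $R_\nu$ is at most $C\omega$. Lemma A.3 now gives, for $|w|\le t_0$,
$$|\nabla U(w)-w|\le C\omega|w|\le\tfrac12|w|,\qquad \|\tilde e(\nabla U(w))-\tilde e(0)\|\le C\big((\omega+\delta)|w|+\tau\big). \tag{1.10}$$
Hence $U(w)\le|w|^2$ on this ball. Moreover, every $y$ with $|y|<t_0/2$ equals $\nabla U(w)$ for some $|w|\le2|y|$: minimize $U(w)-y\cdot w$ over the ball, and note that the radial derivative is positive on its boundary.

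*Step 4: proof of (1.7).* For $x\in\{x^\nu,x_0\}$ let $y=H^{-1/2}(x-x_1)$. Step 2 gives $|y|\le Cjr/\delta^2<t_0/2$. Use (1.1), $V\le V_\tau$ and (1.9), with $w=y/2$, to obtain
$$\Gamma_{v_0}(x)\ge w\cdot y-U(w)-Cj\delta r^2\ge\tfrac14|y|^2-Cj\delta r^2 .$$
Let $Y$ be the larger of the two values of $|y|$. From $\Gamma_{v_0}(x_0)=0$, (1.8) and (1.10),
$$Y^2\le Cjr(\omega+\delta)Y+Cj\delta r^2 .$$
Thus $|x^\nu-x_1|\le CY\le Cjr(\omega+\sqrt\delta)$.

Now apply the first part of (1.10) at $w=H^{1/2}(v-v_0)$, for which $H^{1/2}w=rG^\nu b$. It gives
$$|\nabla V_\tau(v)-x_1-rG^\nu b|\le Cjr(\omega+\delta).$$
By (1.4), $|\nabla V_\tau(v)-x^*(v)|\le C\tau$. Altogether
$$|x^\nu-x^*(v)+rG^\nu b|\le Cjr(\omega+\sqrt\delta),$$
which proves (1.7).

*Step 5: summation.* Let $\varepsilon_j=2C_1j2^{-j/2}$. If $R_\nu(v)>\varepsilon_j$, then (1.7) and Jensen's inequality give $E_\mu\omega(v_0)^{q'}>\delta^{q'/2}$. The shift $rG^\nu g$ does not depend on $v$. So Fubini's theorem and (1.6) yield
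$$\operatorname{vol}\{v\in\mathcal T_M\cap B(c,\rho):R_\nu(v)>\varepsilon_j\}\le C\,2^{jq'/2}\int_{B(c,2\rho)}D .$$
Divide by $\rho^n$, integrate over $c\in2B$, and sum over $\nu$ with weights $1/\nu$. Each block $4^k\le\nu<4^{k+1}$ has weight at most 3, and the blocks with $k<6j$ contribute at most $Cj$. By (A.4),
$$\sum_\nu\frac1\nu\operatorname{vol}\{v\in\mathcal T_M:R_\nu(v)>\varepsilon_j\}\le Cj^2\,2^{jq'/2}.$$
Since
$$R_\nu^p\le1_{\{R_\nu>\varepsilon_{j_0}\}}+\sum_{j>j_0}\varepsilon_{j-1}^p1_{\{R_\nu>\varepsilon_j\}}$$
and $q'<p$, the theorem follows. □

We now take $P^\nu$ to be empirical. The distance between two laws is the supremum of the difference of their integrals over the 1-Lipschitz functions bounded by 1. Let $d_\nu(v)$ be the distance from the law of $\sqrt\nu(x^\nu-x^*)$ to the set of centered, possibly degenerate, Gaussian laws.

The covariance of the nearest Gaussian law is unknown and varies with $\nu$, but the bootstrap does not require it. Let $\hat x^\nu$ be the solution for the empirical measure $\hat P^\nu$ of $\nu$ independent draws from $P^\nu$. Let $\hat d_\nu(v)$ be the expected distance between the conditional law of $\sqrt\nu(\hat x^\nu-x^\nu)$ given the sample and the law of $\sqrt\nu(x^\nu-x^*)$.

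**COROLLARY 1.4** *Under Assumption 1.1, for empirical measures, $p>\max\{2,n\}$ and $\theta>0$, there is a set of measure at most $\theta$ outside which every $v\in B$ satisfies*
$$\sum_{\nu\ge1}\frac{d_\nu(v)^p+\hat d_\nu(v)^p}{\nu}\le C(n,p,\theta).$$
*For these tilts and every $\varepsilon>0$, the sum of $1/\nu$ over the sample sizes with $d_\nu(v)>\varepsilon$ is at most $C(n,p,\theta)\,\varepsilon^{-p}$.*

**PROOF** Let $|b|\le\log\nu$. Smooth a test function at scale $s$ and use Lindeberg's replacement argument. The distance from the law of $G^\nu b$ to $N(0,\operatorname{Cov}b)$ is then at most $Cs+Cs^{-2}r\log^3\nu$. Optimizing $s$,
$$d_\nu\le2R_\nu+C\nu^{-1/6}\log\nu .$$

The measures $\hat P^\nu$ also satisfy Assumption 1.2. To see this, apply Bernstein's inequality conditionally on the sample, and use that $E^\nu h^2\le2\|h\|^2+Ctr^2\sup h^2$ with probability at least $1-e^{-t}$. So does the scheme that chooses between $P^\nu$ and $\hat P^\nu$ by a fair coin. Let $R'_\nu$ be its linearization error.

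A nearly optimal $b$ for $R'_\nu$ linearizes $x^\nu$ and $\hat x^\nu$ simultaneously. Lindeberg's bound also holds conditionally on the sample. The centered Gaussian laws with the true and the empirical covariance of $b$ are at expected distance at most $C\nu^{-1/4}\log\nu$. Hence
$$\hat d_\nu\le8R'_\nu+C\nu^{-1/6}\log\nu .$$
Apply Theorem 1.3, (1.3) and Markov's inequality. □

## 2 CONVEX PROBLEMS

Condition (i) of Assumption 4.7 in Dupačová and Wets (1987) suggests that the sample solution nearly solves the true problem, tilted by the error of a sample subgradient. For convex problems this holds with a polynomial rate on average over the tilt, as (2.1) below shows. What remains is to linearize $x^*$, and the dimension disappears from the exponent.

**THEOREM 2.1** *Suppose that Assumptions 1.1 and 1.2 hold, and that $S$ and all the functions $f_0(\cdot,\xi)$ are convex. Then, for every $n$, Theorem 1.3 holds with $p=2$. For empirical measures, so does Corollary 1.4.*

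**PROOF** *Step 1: reciprocity.* Let $4^k\le\nu<4^{k+1}$, with $k$ large. Let $Q$ be a dyadic cube of side $2^{-k}$ that meets $\mathcal T_M$. Choose $c\in Q\cap\mathcal T_M$ and put $x_c=x^*(c)$.

By the optimality condition (Dupačová and Wets (1987), formula (4.2)), there is a measurable $g(\xi)\in\partial f_0(x_c,\xi)$ such that $c-Eg$ is normal to $S$ at $x_c$. Put $e(x)=f_0(x,\cdot)-g\cdot x$. For $x\in S$, the function $e(x)-e(x_c)$ lies between $0$ and $2|x-x_c|$, and its mean is at most $\Gamma_c(x)$. Therefore
$$\|e(x)-e(x_c)\|^2\le2|x-x_c|\,\Gamma_c(x).$$

Take $v\in Q\cap\mathcal T_M$, and put $v_0=v-rG^\nu g$, $x_0=x^*(v_0)$ and $L=\log\nu$. Outside an event of probability $Cr^{1/3}$, we have $|G^\nu g|\le CL$ and the conclusions of Lemma A.1 with $\varepsilon=r^{1/3}$. Then $x^\nu$ and $x_0$ are within $CLr$ of $x_c$ and of $x^*(v)$. The inequality
$$\Gamma_c(x)\le\Gamma_{v'}(x)+|v'-c|\,|x-x_c|,$$
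used with $v'=v$ and $v'=v_0$, shows that $\Gamma_c\le CL^2r^2$ at both points. As in (1.8),
$$\Gamma_{v_0}(x^\nu)\le CLr\big((Lr)^{3/2}+r^{4/3}\big)\le CLr^{7/3}.$$

Let $t=r^{7/6}$. Apply (1.1) at $v_0$, with an increment of length $t$ in the direction of $x^\nu-x_0$, and then (1.2). This gives
$$|x^\nu-x_0|\le\Gamma_{v_0}(x^\nu)/t+Ct^{1-n}\Delta V(B(v_0,3t)).$$
When $|G^\nu g|\le CL$, the integral of $\Delta V(B(v_0,3t))$ over $v\in Q$ is at most
$$Ct^n\Delta V(B(c,CLr))\le Ct^nL^n\operatorname{vol}Q .$$
Since $L^nr^{1/6}\le C\nu^{-1/13}$, we conclude that
$$\int_{Q\cap\mathcal T_M}E_\mu\min\{1,\sqrt\nu\,|x^\nu(v)-x^*(v-rG^\nu g)|\}\,dv\le C\nu^{-1/13}\operatorname{vol}Q. \tag{2.1}$$

*Step 2: linearization of $x^*$.* By (1.4), the restriction of $x^*$ to $\mathcal T_M$ has a $C$-Lipschitz extension $T$ supported in $2B$. With $\sigma=\min\{1,\operatorname{dist}(\cdot,\mathcal T_M)\}$, (1.4) also gives $|x^*-T|\le C\sigma$ everywhere. The map $\phi=(T,\sigma-1)$ is $C$-Lipschitz and supported in $2B$.

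We use the Fourier proof of Dorronsoro's estimate. For $s=2^{-k}$ and $\phi_s=\phi*\gamma_s$ put
$$\Theta_k(y)=s^{-2}\int|\phi(y+sz)-\phi_s(y)-s\nabla\phi_s(y)z|^2(1+|z|)^{-n-5}dz .$$
At frequency $\zeta$, the multiplier of the expression inside the modulus is bounded by $C(1+|z|)^2\min\{1,s^2|\zeta|^2\}$. Plancherel's theorem gives
$$\sum_k\int\Theta_k\le C\int|\nabla\phi|^2\le C. \tag{2.2}$$

Choose $y\in Q$ where $\Theta_k$ is at most its average over $Q$, and let $\ell$ be the tangent affine map of $\phi_s$ at $y$. For every vector $h$,
$$r^{-2}\int_Q|(\phi-\ell)(v+h)|^2dv\le C(1+|h|/r)^{n+5}\int_Q\Theta_k .$$
Let $A$ be the linear part of the first component of $\ell$, so $|A|\le C$. For $v\in\mathcal T_M$ we have $\sigma(v-h)\le\sigma(v-h)+\sigma(v+h)-2\sigma(v)$, and second differences vanish on affine functions. Hence
$$|x^*(v-h)-x^*(v)+Ah|\le C\sum_{i=-1}^1|(\phi-\ell)(v+ih)|.$$

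Take $h=rG^\nu g$ and $b=Ag$. Each moment of $G^\nu g$ is bounded, by Assumption 1.2. Together with (2.1) this gives
$$\int_{Q\cap\mathcal T_M}R_\nu^2\le C\nu^{-1/13}\operatorname{vol}Q+C\int_Q\Theta_k .$$
Sum over $Q$, then over $\nu$ with weights $1/\nu$, and use (2.2). The proof of Corollary 1.4 applies without change. □

## 3 SHARPNESS OF THE EXPONENTS

In both examples below, at the tilts considered, the true solution is interior and the sample solution is asymptotically normal with nonsingular covariance. In the second one $Ef_0$ is quadratic, so the dependence on the dimension comes from the sampling error alone. Its sparse cones are related to the example of Fang (1990), which shows that square summability of affine approximation errors in the uniform norm fails for Lipschitz graphs of higher dimension.

**THEOREM 3.1** *Let $P^\nu$ be empirical, let $n\ge1$, and let $(a_\nu)$ be positive and nonincreasing. In each of the following cases there is a problem satisfying Assumption 1.1 for which*
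$$\liminf_{\nu\to\infty}d_\nu(v)/a_\nu>0$$
*on a set of tilts of positive measure.*

(i) *$\sum a_\nu^2/\nu<\infty$. The problem can be taken convex.*

(ii) *$\sum a_\nu^n/\nu<\infty$. One can take $S=B$, with $Ef_0$ a positive multiple of $|x|^2$ on $S$.*

*Consequently $\sum d_\nu^p/\nu$ can diverge on a set of positive measure for every $0<p<\max\{2,n\}$, and in the convex case for every $0<p<2$.*

**PROOF** The last assertion follows with $a_\nu=(\log(\nu+1))^{-1/p}$. We disregard the normalizations in Assumption 1.1, since restoring them only rescales the tilts and changes $d_\nu$ by bounded factors. Constants may now depend on the problem and on $v$.

Put $\alpha_k=\theta\max\{a_{2^k},k^{-2}\}$ for $k\ge1$, with $\theta>0$ small. This sequence is nonincreasing. We have $\sum\alpha_k^2<\infty$ in case (i) and $\sum\alpha_k^n<\infty$ in case (ii). A bar denotes a sample mean.

(i) It suffices to treat $n=1$, since one can take a product of independent copies and look at the first coordinate.

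Let $\Pi$ be the distribution function of $\sum\epsilon_k2^{-k}$, where the binary digits are independent and $\epsilon_k=1$ with probability $(1+\alpha_k)/2$. By the theorem of Kakutani (1948), square summability of $(\alpha_k)$ makes this law equivalent to Lebesgue measure on $S=[0,1]$. Let $\xi=\pm1$ with equal probabilities, and
$$f_0(x,\xi)=\int_0^x\Pi(t)\,dt-\xi x .$$
For almost every $v\in(0,1)$, the function $\Pi$ has a derivative $\kappa\in(0,\infty)$ at $x^*=\Pi^{-1}(v)$. Then
$$h_\nu(u)=(\Pi(x^*+ru)-v)/r\ \longrightarrow\ \kappa u$$
locally uniformly. By the Berry–Esseen theorem, the distribution function of $\sqrt\nu(x^\nu-x^*)$ is $\mathcal N(h_\nu(u))+O(r)$ on bounded intervals, where $\mathcal N$ is the standard normal distribution function.

Choose Gaussian laws at distance at most $d_\nu+r$. They converge to $N(0,\kappa^{-2})$, so their distribution functions are $\mathcal N(\ell_\nu(u))$ with affine $\ell_\nu(u)\to\kappa u$. The distance between two laws dominates the $L^1[-1,1]$ distance between their distribution functions. Thus
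$$\int_{-1}^1|h_\nu-\ell_\nu|\le C(d_\nu+r).$$

Let $h=2^{-k}\in(r/4,r/2]$, and let $[y,y+2h]$ be a dyadic interval containing $x^*$. The masses $\pi_0,\pi_1$ of its two halves satisfy $\pi_1-\pi_0=\alpha_k(\pi_0+\pi_1)\sim2\kappa h\alpha_k$. For $0\le t\le1$,
$$\Pi(y+h+th)-\Pi(y+th)=\pi_0+(\pi_1-\pi_0)\Pi_k(t),$$
where $\Pi_k$ is the distribution function of $\sum_{i\ge1}\epsilon_{k+i}2^{-i}$. We have $\Pi_k(t)\to t$ uniformly, whereas the same difference formed with an affine function is constant in $t$. Hence
$$\int_{-1}^1|h_\nu-\ell_\nu|\ge\alpha_k/C .$$
Finally $r=o(\alpha_k)$, and $\alpha_k\ge\theta a_\nu$ because $2^k\le\nu$ for large $\nu$.

(ii) Let $\Lambda_k=2^{-k}\mathbb Z^n$ and $s_k=\alpha_k2^{-k}$, and put
$$\varphi(x)=\sup_k\,(s_k-\operatorname{dist}(x,\Lambda_k))_+,\qquad N=\bigcup_k\{\operatorname{dist}(\cdot,\Lambda_k)<2s_k\}.$$
The function $\varphi$ is 1-Lipschitz and vanishes outside $N$. For small $\theta$,
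$$\operatorname{vol}(N\cap B)\le C_n\sum\alpha_k^n<\operatorname{vol}B .$$
Let $(\xi_0,\xi')$ be uniform on $\{-1,1\}^{1+n}$, and on $S=B$ let
$$f_0(x,\xi)=\tfrac12|x|^2-\xi'\cdot x-\xi_0\varphi(x).$$

Take $v$ in the interior of $B$ at which $N$ has density zero. Such points have positive measure. Then $x^*=v$ and $\varphi(x)=o(|x-v|)$.

The point $x^\nu$ minimizes $\frac12|x-z|^2-\bar\xi_0\varphi(x)$, where $z=v+\bar\xi'$. With probability tending to one, $z$ and the lattice point used below lie in $S$. Comparison with $z$ gives
$$\tfrac12|x^\nu-z|^2\le|\bar\xi_0|\,|\varphi(x^\nu)-\varphi(z)| .$$
This shows first that $|x^\nu-z|\le2|\bar\xi_0|$, and then that $|x^\nu-z|/r\to0$ in probability. So $\sqrt\nu(x^\nu-v)$ converges in law to $N(0,I)$.

Let $k$ be the least index with $h:=2^{-k}\le r\alpha_k/n$. For large $\nu$ we have $2^k\le\nu$, and
$$\theta a_\nu/2n\le\alpha_k/2n\le h/r\le\alpha_k/n\to0 .$$
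The event $\{\bar\xi_0\ge r\}$ has limiting probability greater than $1/7$. On it, comparison with the point of $\Lambda_k$ nearest to $z$ gives
$$\varphi(x^\nu)\ge s_k-nh^2/(8r)\ge\tfrac78s_k>s_{k+1}.$$
Therefore $x^\nu$ belongs to $W=\bigcup_{i\le k}\{\operatorname{dist}(\cdot,\Lambda_i)<s_i\}$.

The $h/100$-neighborhood of $W$ is contained in $N\cup\{\operatorname{dist}(\cdot,\Lambda_k)<h/50\}$. The first set has density zero at $v$. The second is periodic, with period $h=o(r)$ and density at most $1/25$.

Gaussian laws at distance at most $d_\nu+r$ converge to $N(0,I)$, hence also in total variation. In the variable $u=(x-v)/r$ they therefore give this neighborhood mass at most $1/25+o(1)$. The test function
$$u\mapsto r^{-1}\big(h/100-\operatorname{dist}(v+ru,W)\big)_+$$
shows that $d_\nu+r\ge h/(1000r)$ for large $\nu$. Since $r=o(\alpha_k)$, the assertion follows. □

Theorems 2.1 and 3.1 settle the convex case: the admissible exponents are exactly $p\ge2$. Without convexity the critical exponent is $\max\{2,n\}$, but we have not decided whether the series always converges at that value.

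## APPENDIX

We prove the three estimates used above. Assumptions 1.1 and 1.2 are in force in the first two lemmas. The first is a standard consequence of chaining.

**LEMMA A.1** *Let $v\in\mathcal T_M$, $0<\varepsilon\le1/2$, $r\le\varepsilon^3$ and $L=\log(1/\varepsilon)$. Let $g:\Xi\to R^n$ be measurable with $|g|\le1/\varepsilon$, and put $e(x)=f_0(x,\cdot)-g\cdot x$. With probability at least $1-C\varepsilon$,*
$$|x^\nu(v)-x^*(v)|\le CLr,\qquad \Gamma_v(x^\nu(v))\le CL^2r^2, \tag{A.1}$$
*and, for all $x,y\in B(x^*(v),r/\varepsilon)$,*
$$|G^\nu(e(x)-e(y))|\le CL\,(\|e(x)-e(y)\|+\varepsilon r). \tag{A.2}$$

**PROOF** Let $h(x,\xi)$ be $\beta$-Lipschitz in $x$. By Assumption 1.2, the increments of $G^\nu h(x)$ have exponential Orlicz norm at most $C\beta|x-y|$. By chaining (van der Vaart and Wellner (1996), Corollary 2.2.5), the oscillation of $G^\nu h$ on a ball of radius $s$ has Orlicz norm at most $C\beta s$.

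So, with probability at least $1-C\varepsilon$, the oscillation of $G^\nu f_0$ on $B(x^*,2^ir)$ is at most $C(L+i)2^ir$ for all $i\ge0$. Take the least $i$ for which this ball contains $x^\nu$. Optimality gives $\Gamma_v(x^\nu)\le C(L+i)2^ir^2$. By (1.4), $2^i\le C(L+i)$, and (A.1) follows.

For (A.2), take an $\varepsilon^2r$-net of the ball with at most $(3/\varepsilon^3)^n$ points. The function $e$ is $2/\varepsilon$-Lipschitz. On each cell of the net, $e$ therefore varies by at most $C\varepsilon r$, and the oscillation of $G^\nu e$ has Orlicz norm at most $C\varepsilon r$. For two points of the net,
$$r\sup|e(x)-e(y)|\le4r^2/\varepsilon^2\le4\varepsilon r .$$
Apply Assumption 1.2 with $t=CL$, and take a union bound over pairs and cells. □

The next lemma bounds the total discrepancy over all scales. The ridge $\delta^2I$ enters this bound only through its logarithm. For this reason, directions in which the solution hardly moves do not affect the exponent.

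**LEMMA A.2** *With the notation of Step 1 of the proof of Theorem 1.3, for all $s>0$ and $u\in R^n$, and pointwise in $(v,\xi)$,*
$$|u\cdot b_s|^2\le(\operatorname{tr}A_s)(u\cdot A_su),\qquad |\Phi_s-f_0(\nabla V_s,\cdot)|\le Cs\operatorname{tr}A_s . \tag{A.3}$$
*Moreover, with $\rho$ depending on $k$, and $D$ on $k$ and $c$,*
$$\sum_{k\ge6j}\ \int_{2B}\rho^{-n}\int_{B(c,2\rho)}D(v')\,dv'\,dc\le Cj^2. \tag{A.4}$$

**PROOF** First replace $V$ by the smooth function $V_t$, and $x^*$ by $\nabla V_t$. The derivative of $f_0(\nabla V_t,\xi)$ in direction $u$ is bounded almost everywhere by
$$|A_tu|\le(\operatorname{tr}A_t)^{1/2}(u\cdot A_tu)^{1/2}.$$
Convolution with $\gamma_s$ and the Cauchy–Schwarz inequality give the first part of (A.3). The second follows from the Lipschitz property of $f_0$ and the Gaussian Poincaré inequality
$$\int\Big|h-\int h\gamma_s\Big|\gamma_s\le Cs\int|\nabla h|\gamma_s,$$
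applied to translates of the components of $\nabla V_t$. As $t\to0$, $\nabla V_t\to x^*$ boundedly and almost everywhere. The convolutions with $\gamma_s$ and their derivatives converge, and (A.3) follows.

For positive definite $H$ and $b\in L^2(P;R^n)$ define
$$J(H,b)=\operatorname{tr}H-\log\det H+\|H^{-1/2}b\|^2\ \ge0,$$
and put $J_s(v)=J(A_s(v)+\delta^2I,\,b_s(v,\cdot))$. By (A.3), $J_s\le Cj+C\operatorname{tr}A_s$. Integration by parts and $|\nabla V_s|\le1$ give $\int e^{-|v|}\operatorname{tr}A_s\,dv\le C$. Therefore
$$0\le I_i:=\int e^{-|v|}J_{2^{-i}}(v)\,dv\le Cj\qquad\text{for all }i .$$

Let $s^2=\rho^2-\tau^2$. When $v'$ has law $N(c,s^2I)$, the pair $(H',b')$ has mean $(H,b)$, and so $X$ has mean zero. Expanding the square in (1.5), we obtain the identity
$$\int D(v')\gamma_s(v'-c)\,dv'=(J_\tau*\gamma_s)(c)-J_\rho(c).$$
The left side is at least $C^{-1}\rho^{-n}\int_{B(c,2\rho)}D$.

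Multiply by $e^{-|c|}$, integrate, and use $e^{-|\cdot|}*\gamma_s\le(1+C\rho)e^{-|\cdot|}$. The $k$-th term of (A.4) is then at most
$$C\big[(1+C2^{5j-k})I_{k+2j}-I_{k-5j}\big].$$
The sum over $k\ge6j$ telescopes with lag $7j$, and is at most $C(7j+C)\sup_iI_i\le Cj^2$. □

The last lemma is a variant of Morrey's inequality, in which convexity takes the place of higher integrability of the derivatives. It is the only place where $q>n$ is used.

**LEMMA A.3** *Let $q>\max\{2,n\}$. Let $U$ be smooth and convex on $R^n$ with $\nabla U(0)=0$. Let $\psi$ be a smooth map and $\tilde e$ a $C_0$-Lipschitz map from $R^n$ into a Hilbert space. Suppose that a measurable function $D\ge0$ satisfies, for $|w|\le4t_0$,*
$$|\nabla^2U-I|+\|\nabla\psi\|\le C_0(D+\sqrt D),\qquad \|\tilde e(\nabla U)-\psi\|\le C_0\tau(1+D)+\delta|w| .$$
*Suppose also that the average of $D$ over $B(0,t)$ is at most $m\le1$ for every $t\le4t_0$. Then, for $|w|\le t_0$ and with $C=C(n,q,C_0)$,*
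$$|\nabla U(w)-w|\le Cm^{1/q}|w|,\qquad \|\tilde e(\nabla U(w))-\tilde e(0)\|\le C\big((m^{1/q}+\delta)|w|+\tau\big).$$

**PROOF** We may suppose $m>0$ and $t=|w|>0$. Put $s=m^{1/n}t\le m^{1/q}t$, and let $z$ be $0$ or $w$.

For $s\le u\le3t$, the average of $D$ over $B(z,u)$ is at most $4^n(t/u)^nm$, and $(t/u)^nm\le1$. Since $q\ge2$, the average of $D+\sqrt D$ over this ball is at most $C(t/u)^{n/q}m^{1/q}$.

Let $\chi=(\nabla U-\mathrm{id},\,\psi)$. By Poincaré's inequality, for $s\le u\le t$ the means of $\chi$ over $B(z,u)$ and $B(z,2u)$ differ by at most $Cu(t/u)^{n/q}m^{1/q}$. Since $q>n$, the sum of these bounds over $u=s,2s,4s,\dots\le t$ is at most $Ctm^{1/q}$. One more application of Poincaré's inequality compares the last ball with $B(0,3t)$. Hence the means of $\chi$ over $B(w,s)$ and $B(0,s)$ differ by at most $Ctm^{1/q}$.

The average of $\Delta U$ over $B(z,3s)$ is at most $C$. By (1.2), $|\nabla U-\nabla U(z)|\le Cs$ on $B(z,s)$. So the mean of $\nabla U-\mathrm{id}$ over $B(z,s)$ is within $Cs$ of $\nabla U(z)-z$. Likewise the mean of $\psi$ is within $C(s+\tau+\delta t)$ of $\tilde e(\nabla U(z))$. Comparing $z=w$ with $z=0$ gives both inequalities. □
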